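# The Minimax Mistake Bound for Distributed Perceptrons under Staleness and Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many mistakes are unavoidable when a server learns a large-margin classifier from $m$ intermittently available clients. Let $\rho$ be the radius-to-margin ratio, let replies be at most $S-1$ rounds stale, and let every client report at least once in any $W\le\infty$ consecutive rounds. In high dimension, the minimax number of rounds in which an arriving client finds an error in the server's linear classifier has order
$$\min\{\,W\rho,\ \ S\,2^{m/2}\rho,\ \ S\rho^2\,\}.$$
This is exact up to constants if clients check in before downloading, and up to a logarithmic factor otherwise. The lower bound covers all randomized protocols, with unlimited local computation, memory and downlink. Consequently, with only $2\log_2\rho$ clients, no semi-asynchronous protocol improves by more than a constant factor on the better of two extremes: waiting for everyone and accelerating, or never waiting and running the perceptron. We also obtain the corresponding laws for polynomial-size datasets and for nonlinear server classifiers, and the optimal stabilization time up to a factor $\log m$.

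## I. Introduction

Novikoff's theorem bounds the mistakes of the perceptron by $\rho^2$, where $\rho=R/\gamma$ is the ratio of data radius to margin [1]. McDonald, Hall and Mann carried this bound over to iterative parameter mixing (IPM), in which a server averages locally trained models [2]. Jain, Raj, Prakash and Varma extended it to stale replies, arbitrary arrival sets and noisy links [3]. Their noiseless bound is $S\rho^2$, where $S-1$ is the mean enforced staleness. These bounds give no credit for local training, and they ignore how many clients there are and how often they report. The textbook proof that $\rho^2$ is tight does not justify this. It reveals $\rho^2$ orthogonal examples one at a time, whereas a client owns its whole dataset from the start and can summarize many such examples in one reply. We ask for the best mistake bound over all protocols.

Much faster methods are known when all data are available in every round. Accelerated perceptrons need $\tilde O(\rho)$ iterations [4], [5], and $\tilde\Theta(\rho^{2/3})$ matrix–vector products are optimal for deterministic algorithms [6], [7]. These results do not control the mistakes made while some clients are absent. Our algorithm borrows optimistic prediction from [5], [8], projection onto cuts followed by averaging from level methods [9], and the local stability of the softmax from ball acceleration [10]. Its new feature is that many accelerated processes, one for each group of clients, draw on a single Novikoff potential.

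Earlier lower bounds concern other quantities or restricted algorithms. Balcan et al. show that one particular two-party perceptron protocol needs $\Omega(\rho^2)$ rounds [11]. Lower bounds for distributed optimization [12], including those for intermittent availability [13]–[15], concern the final error in span or oracle models. Woodworth et al. show that the better of two simple baselines is nearly optimal for homogeneous stochastic optimization [16]. We use the idea of splitting a chain between machines [12] and the pointer-chasing method of Nisan and Wigderson [17]. Kane et al. previously embedded pointer chasing in halfspace learning, and used non-separable instances to bound improper learners [18]. The additional difficulty here is to force polynomially many chains to be solved one after another, although logarithmically many clients hold all of them.

**Contributions.**

- We prove the minimax law stated in the abstract. It shows that the noiseless bound of [3] is optimal among all protocols once $m\ge2\log_2\rho$ and $W\ge S\rho$. The bound can be improved polynomially if $2^{m/2}$ or $W/S$ is polynomially smaller than $\rho$.
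- We introduce the *group-averaged perceptron*, which attains the middle term with no assumption on participation.
- For polynomial-size datasets we obtain $\min\{W\rho^{2/3},S(2^m\rho)^{2/3},S\rho^2\}$, up to logarithmic factors.
- We show that the exponential dependence on $m$ is the cost of deploying a single linear model. With arbitrary classifiers and check-ins, the law is $\min\{W\rho,Sm\rho,S\rho^2\}$.
- Under the fresh-participation condition of [3], we reduce the stabilization time from quadratic to linear in $\rho$ and show that this dependence is optimal.

## II. System Model and Group-Averaged Perceptron

There are $m\ge2$ clients. Client $i$ owns a finite nonempty set $T_i\subset\mathbb R^D\times\{\pm1\}$, and $Z_i:=\{yx:(x,y)\in T_i\}$ is its set of signed examples. We rescale so that $R=1$ and $\rho=1/\gamma$.

**Definition 1 (Admissible data).** The data are *admissible* if there is a unit vector $w^\star$ such that $\|z\|\le1$ and $\langle w^\star,z\rangle\ge\gamma$ for all $z\in\bigcup_iZ_i$.

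A classifier is a function $h:\mathbb R^D\to\mathbb R$. It is *correct* for client $i$ if $y\,h(x)>0$ on $T_i$. It is *linear* if $h=\langle v,\cdot\rangle$ for some $v$.

### A. Protocols and schedules

*Posts and replies.* Round $t=0,1,\dots$ opens with a *post* by the server, computed from the earlier rounds. The post contains a classifier $h_t$ and any other information. Then a set $\mathcal A_t$ of clients deliver replies. Client $i\in\mathcal A_t$ has staleness $s_{i,t}\le\min\{\tau,t\}$, which the server observes. Its reply is a string of $b$ bits that may depend arbitrarily on $T_i$, on its own past, and on the posts up to round $t-s_{i,t}$. Protocols know the model parameters and may use shared and private randomness. Put $S:=1+\tau$.

*Schedules.* The arrival sets and stalenesses form the *schedule*, which may depend on the data and the history. It has *gap* $W$ if every client arrives at least once in any $W$ consecutive rounds. We take $S\le W\le\infty$. The case $W=\infty$ is the arbitrary participation of [3].

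*Check-ins.* In the basic model, the server does not know who will use a post. In the *check-in* variant, modeled on deployed systems [19], it learns before writing post $r$ which clients will deliver a reply with $t-s_{i,t}=r$. These clients are the *cohort* of the post.

### B. The algorithm

Fix a family of $B$ nonempty sets of clients, called *groups*, a threshold $\theta>0$ and an integer $\nu\ge1$. The server keeps one shared vector $w$ and an accumulator $v_U$ for each group $U$. All start at zero, and no group is initially certified. Section IV-C specifies when steps are taken and which classifier is posted.

**Algorithm 1 (One step on an uncertified group $U$).**

1. Each $i\in U$ receives the query $q=v_U+w$ and answers with a finite multiset $G_i\subset\operatorname{conv}Z_i$. The server receives each $g\in G_i$ as a vector $\hat g$ with $\|\hat g-g\|\le\gamma/8$.
2. Let $w^+$ be the Euclidean projection of $w$ onto
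$$\{u:\ \langle u,\hat g\rangle\ge3\gamma/4\ \text{ for every }\hat g\text{ received in this step}\}.\tag{1}$$
3. If $\|w^+-w\|\le\theta$, call the step *short* and set $v_U\leftarrow v_U+w^+$. After its $\nu$-th short step, $U$ is *certified*.
4. Set $w\leftarrow w^+$.

Using a $\gamma/8$-net of the unit ball, each vector costs $O(D\log\rho)$ bits. Clients answer by one of two rules.

*Rule 1 (any dataset size).* Put $\lambda=B^{-1/2}$, $\theta^2=\gamma\lambda/2$ and $\nu=\lfloor2\lambda\rho\rfloor+1$. The answer is the single vector
$$g=\arg\min_{g'\in\operatorname{conv}Z_i}\Big\{\langle q,g'\rangle+\tfrac\lambda2\|g'\|^2\Big\}.$$

*Rule 2 (at most $e^H$ examples per client, $H\ge1$).* Put $\theta=(BH\rho)^{-1/3}$ and $\nu=\lfloor4\theta H\rho\rfloor+1$. Let $\pi_q(z)\propto e^{-\langle q,z\rangle/\theta}$ on $Z_i$, and let $\psi_u(z)=(\gamma/2-\langle u,z\rangle)_+$. The answer is a multiset $G_i$ of $\lceil2^{14}\rho^2\rceil$ elements of $Z_i$ satisfying
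$$\mathbb E_{\pi_q}\psi_u\le\frac1{|G_i|}\sum_{g\in G_i}\psi_u(g)+\frac\gamma{32}\qquad\text{for all }\|u\|\le2.\tag{2}$$
Such a multiset exists. For $s$ independent samples in the unit ball and a 1-Lipschitz function of $\langle u,z\rangle$, the expected supremum over $\|u\|\le2$ of the true mean minus the sample mean is at most $4/\sqrt s$ [20, Lemmas 26.2, 26.9, 26.10].

## III. Minimax Mistake Bound

### A. Performance metric

Round $t$ is a *mistake round* if $h_{t-s_{i,t}}$ is incorrect for some $i\in\mathcal A_t$. Let $M$ be the total number of mistake rounds over the infinite horizon.

For noiseless IPM, these are the rounds in which some arriving client made a local update. If every staleness equals $\tau$ and the server puts all its weight on clients that erred, each such round adds at least one to the weighted count of [3]. Their theorem then gives $M\le S\rho^2$.

### B. Main theorem

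We treat three settings together. In each, define
$$\Psi:=\min\big\{W\rho^{2-2\alpha},\ \ S\,B_m^{\alpha}\rho^{2-2\alpha},\ \ S\rho^2\big\}.\tag{3}$$

| Setting | Classifiers | Examples per client | $B_m$ | $\alpha$ | $\Psi$ |
|---|---|---|---|---|---|
| (L) | linear | any number | $2^m$ | $1/2$ | $\min\{W\rho,\ S2^{m/2}\rho,\ S\rho^2\}$ |
| (F) | linear | at most $e^H$ | $2^m$ | $2/3$ | $\min\{W\rho^{2/3},\ S(2^m\rho)^{2/3},\ S\rho^2\}$ |
| (U) | unrestricted | any number | $m^2$ | $1/2$ | $\min\{W\rho,\ Sm\rho,\ S\rho^2\}$ |

In bounds for (L) and (U), read $H$ as $1$.

**Theorem 1 (Minimax mistake law).** *There are absolute constants $c,C>0$ such that the following holds in each setting, for $m\ge2$, $\rho\ge C$ and $S\le W\le\infty$.*

*(a) With check-ins, a deterministic protocol guarantees $M\le CH^{2/3}\Psi$ for all admissible data and all schedules with gap $W$. Without check-ins, the same holds with the middle term of (3) multiplied by $m$. Replies of $O(D\rho^4\log\rho)$ bits suffice. With check-ins in (L) and (U), one vector per reply suffices.*

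*(b) In (L) and (U), assume $D\ge C\rho^3\ln(\rho bmS)$. In (F), assume $D\ge C\rho^2\ln(\rho bmS)$ and $H\ge C\ln(\rho bmS)$. There is a fixed schedule with gap $W$ and constant staleness $\tau$ such that every protocol, even one that knows the schedule in advance, satisfies*
$$\mathbb P(M\ge c\Psi)\ge\tfrac12$$
*on some admissible dataset.*

The conditions in (b) depend on $b$ only logarithmically. They therefore allow the reply lengths in (a), and far longer ones.

**Remark 1 (Special cases and interpretation).** Consider (L) without check-ins, with $b$ and $D$ such that both parts apply. If $m\ge2\log_2\min\{W/S,\rho\}$, the middle term is redundant, and the minimax value of $\mathbb E[M]$ is
$$\Theta\big(\min\{W\rho,\ S\rho^2\}\big).\tag{4}$$
For smaller $m$, the two bounds differ by a factor $O(m)=O(\log\rho)$.

Now take $W=\infty$ and $m=\lceil2\log_2\rho\rceil$. By (F), a linear server makes $\Omega(S\rho^2)$ mistakes even on polynomial-size datasets. By (U), a nonlinear server makes only $O(S\rho\log^2\rho)$, on datasets of any size and without check-ins.

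## IV. Proof of Theorem 1(a)

Short steps improve the margin of one accumulator. All other steps are charged to the shared vector $w$, whichever group takes them.

### A. Single-client inequalities

**Lemma 1 (Shared iterate).** *Over any sequence of projections (1) starting from $w=0$, we have $\sum\|w^+-w\|^2\le1$. In each step, $\|w^+\|\le2$ and $\langle w^+,g\rangle\ge\gamma/2$ for every answered vector $g$.*

*Proof.* Since $\langle w^\star,\hat g\rangle\ge7\gamma/8$, the convex set (1) contains $w^\star$. Hence
$$\|w^+-w^\star\|^2\le\|w-w^\star\|^2-\|w^+-w\|^2.$$
Telescoping gives the first two claims. Then $\langle w^+,g\rangle\ge3\gamma/4-2\cdot\gamma/8=\gamma/2$. ∎

**Lemma 2 (Certified groups are correct).** *If $U$ is certified, then $\langle v_U,z\rangle>0$ for all $i\in U$ and $z\in Z_i$.*

*Proof.* Fix $i\in U$. In a short step on $U$, write $v=v_U$, $q=v+w$ and $\Delta=w^+-w$. For each rule we give a potential that rises by at least $\gamma/4$.

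*Rule 1.* Let
$$\phi(v)=\min_{g'\in\operatorname{conv}Z_i}\Big\{\langle v,g'\rangle+\tfrac\lambda2\|g'\|^2\Big\}.$$
The answer $g$ minimizes a $\lambda$-strongly convex function. So for every $g'\in\operatorname{conv}Z_i$,
$$\begin{aligned}
\langle v+w^+,g'\rangle+\tfrac\lambda2\|g'\|^2
&\ge\langle q,g\rangle+\tfrac\lambda2\|g\|^2+\tfrac\lambda2\|g'-g\|^2+\langle\Delta,g\rangle+\langle\Delta,g'-g\rangle\\
&\ge\phi(v)+\langle w^+,g\rangle-\frac{\|\Delta\|^2}{2\lambda}\\
&\ge\phi(v)+\gamma/4.
\end{aligned}$$
Since $\phi(0)\ge0$, after $\nu$ short steps we have
$$\langle v_U,z\rangle\ge\phi(v_U)-\lambda/2\ge\nu\gamma/4-\lambda/2>0.$$

*Rule 2.* Let $\phi(v)=-\theta\ln\sum_{z\in Z_i}e^{-\langle v,z\rangle/\theta}$. This function is concave, with gradient $\mathbb E_{\pi_v}z$. Since $\|\Delta\|\le\theta$, we have $\pi_{q+\Delta}\le e^2\pi_q$ pointwise. Lemma 1 and (2) give $\mathbb E_{\pi_q}\psi_{w^+}\le\gamma/32$. Therefore
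$$\phi(v+w^+)-\phi(v)\ge\mathbb E_{\pi_{q+\Delta}}\langle w^+,z\rangle\ge\frac\gamma2-\frac{e^2\gamma}{32}\ge\frac\gamma4.$$
Since $\phi(0)\ge-\theta H$, after $\nu$ short steps we have $\langle v_U,z\rangle\ge\phi(v_U)\ge\nu\gamma/4-\theta H>0$. ∎

### B. Global count of steps

There are at most $B\nu$ short steps. By Lemma 1, there are at most $\theta^{-2}$ others. Whatever the order of the groups, the total number of steps is thus at most
$$J(B):=\begin{cases}B+4\sqrt B\,\rho&\text{under Rule 1},\\ B+5(BH\rho)^{2/3}&\text{under Rule 2}.\end{cases}\tag{5}$$
We use Rule 2 in (F) and Rule 1 otherwise. For $B\le\rho^2$, this gives $J(B)=O(H^{2/3}B^\alpha\rho^{2-2\alpha})$.

### C. From steps to mistake rounds

We give a protocol for each term of (3). The server runs the one with the smallest bound.

*Waiting for everyone.* Use the single group of all clients, and repeat each query until everyone has answered it. A step takes at most $W+\tau$ rounds. Once the group is certified, post its accumulator forever. Then $M\le(W+\tau)J(1)+\tau\le3WJ(1)$.

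*Never waiting.* Post $\langle w,\cdot\rangle$. A client that finds an error returns a signed example $g$ with $\langle w,g\rangle\le0$. If such a reply refers to the current $w$, the server applies (1) to one of them. By Lemma 1, each update moves $w$ by at least $\gamma/2$, so there are at most $4\rho^2$ updates.

If $t$ is a mistake round and no update occurred in rounds $t-\tau,\dots,t-1$, then an update occurs in round $t$. Thus each update accounts for at most $S$ mistake rounds, and $M\le4S\rho^2$.

*Groups and classifiers for the middle term.* We may assume $B_m\le\rho^2$, since otherwise the last term of (3) is smaller. In (L) and (F), the groups are all nonempty sets of clients. In (U), they are all sets of size one or two. In each case $B\le B_m$.

Call a set $A$ of clients *covered* if every group contained in $A$ is certified. For a nonempty covered set, put
$$h_A(x)=\langle v_A,x\rangle\ \text{ in (L), (F)},\qquad h_A(x)=\max_{i\in A}\min_{j\in A}\langle v_{\{i,j\}},x\rangle\ \text{ in (U)}.$$
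Put $h_\emptyset=0$. By Lemma 2, $h_A$ is correct for every client in $A$. For the max–min classifier (cf. [21]), a positive example of client $i$ makes every entry of row $i$ positive, and a negative example of client $j$ makes every entry of column $j$ negative.

*With check-ins.* Suppose no step is pending at round $r$, and let $A$ be the cohort. If $A$ is covered, post $h_A$. Otherwise start a step on an uncertified group inside $A$. The step is complete by the end of round $r+\tau$, and the zero classifier is posted meanwhile. Those posts can cause mistakes only in rounds $r,\dots,r+2\tau$. Hence $M\le2SJ(B)$.

*Without check-ins.* Work in phases, during which $w$ and all accumulators are frozen. Each phase starts with $A=\emptyset$. The server posts $h_A$ and the queries of all uncertified groups. An arriving client answers for every such group that contains it.

When a client outside $A$ answers a post of the current phase, the server stores the answers and adds the client to $A$. As soon as $A$ is not covered, the server uses the stored answers to take one step on an uncertified group inside $A$. It then starts a new phase.

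There are at most $J(B)+1$ phases, and $A$ grows at most $m$ times in each. The post changes only after a round in which $A$ grows. Suppose $t$ is a mistake round and $A$ did not grow in rounds $t-\tau,\dots,t-1$. Then the erring client used the current post, so it lies outside $A$, and $A$ grows in round $t$. Hence $M\le Sm(J(B)+1)$.

A reply contains at most $B\le\rho^2$ answers, each with $O(\rho^2)$ vectors. This proves part (a). ∎

## V. Proof of Theorem 1(b)

In (L), a chain of $n$ alternating constraints forces about $n$ exchanges and uses about $n^2$ of the budget $\rho^2$. So $B$ chains force about $Bn\approx\sqrt B\rho$ exchanges, provided they cannot be solved in parallel. We place the chains behind *gates* that open in the order of a binary counter. Each gate is long enough that occasional rounds of full participation cannot open it early.

Put $\kappa=1/2$ in (L) and (U), and $\kappa=1$ in (F). Let $B=2^k$ with $k\ge0$ even, and let $n\ge2$ be even. We choose them at the end, subject to
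$$B\le B_m/4,\qquad SB^\alpha\le W,\qquad C_0\sqrt B\,n^{\kappa+1/2}\le\rho,\tag{6}$$
where $C_0\ge1$ is the absolute constant of Lemma 3.

### A. The tree and its holders

For $1\le j<B$, let $l(j)\in\{1,\dots,k\}$ be the position of the lowest nonzero binary digit of $j$, and put $j^-=j-2^{l(j)-1}$. This is the parent map of a Fenwick tree [22]. Define
$$n_l=2\lceil2^{l-1}nB^{-\alpha}\rceil+2\ \le\ 2^lnB^{-\alpha}+4.$$
Build a rooted tree from the following pieces.

- *Gate $0$* is the root. Its level is $k$.
- *Gate $j$*, for $j\ge1$, is a path of $n_{l(j)}$ nodes of level $l(j)$, attached below the last node of gate $j^-$.
- *Chain $j$*, for $0\le j<B$, is a path of $n$ nodes of level $0$, attached below the last node of gate $j$. It ends in *leaf $j$*.

A node $v$ of level $l$ has scale $\sigma_v=2^{-\alpha l/2}$. Writing $v^-$ for its parent, we have $\sigma_{v^-}\le\sigma_v\le1$.

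*Path $j$* is the path from the root to leaf $j$, excluding the root. It consists of one gate of level $l$ for each nonzero digit $l$ of $j$, followed by chain $j$. Call a node odd or even according to its depth. We partition each path $j$ into *bundles* and give each bundle to a client.

- In (L), use clients named $0,1,\dots,k,*$. In each gate or chain of level $l$, the odd nodes form a bundle for client $l$, and the even nodes form a bundle for client $*$.
- In (F), nodes go to the same clients, but every node is its own bundle.
- In (U), use $\sqrt B$ row clients and $\sqrt B$ column clients. The odd nodes of path $j$ form one bundle for row $\lfloor j/\sqrt B\rfloor$. The even nodes form one bundle for column $j\bmod\sqrt B$.

By (6), there are enough clients. A client *holds* the nodes in its bundles. Let $C_j$ be the set of clients that receive a bundle of path $j$. We need two properties.

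**(P1)** All nodes held by one client have the same parity.

**(P2)** For $j\ge1$, at least half the nodes of gate $j$ are held by no client in $\bigcup_{j^-\le j'<j}C_{j'}$.

Property (P1) is immediate. For (P2), let $l=l(j)$. Digit $l$ is zero in every $j'\in[j^-,j)$, and it is one in the index of every path through gate $j$. In (L) and (F), the odd nodes of the gate are held only by client $l$, which is in none of these sets $C_{j'}$. In (U), digit $l$ is determined by the row if $l>k/2$ and by the column otherwise. Take the odd or the even nodes accordingly.

Give a bundle $\beta$ the weight $\omega(\beta)=(\sum_{v\in\beta}\sigma_v^2)^{1/2}$. Let $P_j\ge1$ be the total weight of the bundles of path $j$. Put $P=\max_jP_j$ and $\Lambda=\sum_v\sigma_v^{-2}$, and let $d$ be the depth of the tree.

**Lemma 3 (Size of the tree).** *For an absolute constant $C_0$, we have $12P\sqrt\Lambda\le C_0\sqrt B\,n^{\kappa+1/2}$. Under (6), $d=O(\rho)$.*

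*Proof.* In (L) and (F), a gate of level $l$ contributes at most $2\cdot2^{-\alpha l/2}n_l^\kappa$ to $P_j$. The bundles of (U) are unions of those of (L), so their total weight is no larger. Since $\kappa-\alpha/2=\alpha\kappa$ in every setting,
$$P\le2n^\kappa+2n^\kappa\sum_{l=1}^k(2^l/B)^{\alpha\kappa}+8\sum_{l=1}^k2^{-\alpha l/2}=O(n^\kappa).$$
There are $2^{k-l}$ nonroot gates of level $l$. Hence
$$\Lambda\le B^\alpha+Bn+Bn\sum_{l=1}^k(2^l/B)^\alpha+4B\sum_{l=1}^k2^{-(1-\alpha)l}=O(Bn).$$
Finally, $d\le n+2B^{1-\alpha}n+4k=O(\sqrt B\,n)=O(\rho)$. ∎

### B. The schedule

Put $L=(n-1)S$ and $t_j=\tau+jL$. Every reply has staleness $\tau$, and nobody arrives before $t_0$. *Block $j$* consists of the rounds $t_j\le t<t_{j+1}$, for $0\le j<B$.

In block $j$ we set $\mathcal A_t=C_j$, except that all clients arrive when $W<\infty$ and $W$ divides $t-\tau$. Call these rounds *full*. From round $t_B$ on, all clients arrive in every round. Since $\tau<W$, the schedule has gap $W$.

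Define *release times* as follows. Put $r(\text{root})=-1$, and let $r(v)$ be the first round $t\ge r(v^-)+S$ in which a holder of $v$ arrives. Every release time is at most $t_B+dS$.

**Lemma 4 (Gates do not open early).** *Leaf $j$ has release time at least $t_{j+1}$.*

*Proof.* We show by induction on $j$ that all nodes strictly below the last node of gate $j$ have release time at least $t_j$. This is clear for $j=0$.

Let $j\ge1$ and $l=l(j)$. By the claim for $j^-$, the nodes of gate $j$ have release times at least $t_{j^-}$, and these times are distinct. By (P2), $n_l/2$ of these nodes can be released during $[t_{j^-},t_j)$ only in full rounds. The number of full rounds in that interval is at most
$$\lceil2^{l-1}L/W\rceil\le\lceil2^{l-1}nB^{-\alpha}\rceil<n_l/2.$$
So some node of gate $j$ is released at time $t_j$ or later, which proves the claim.

The first node of chain $j$ is therefore released no earlier than $t_j$, and its leaf no earlier than $t_j+(n-1)S=t_{j+1}$. ∎

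### C. The random dataset

Let $N$ be a multiple of $4B$, fixed in Section V-E. Each nonroot node $v$ gets an independent uniformly random *table* $f_v:[N]\to[N]$. Define the *true labels* by $a^\star_{\rm root}=1$ and $a^\star_v=f_v(a^\star_{v^-})$.

Independently of the tables, draw independent vectors $u_{v,a}$ uniformly from $\{\pm D^{-1/2}\}^D$, for all nodes $v$ and all $a\in[N]$. At a leaf, call the labels $a\le N/(4B)$ *dead*. A leaf is dead if its true label is. Put
$$e_{v,a}=\begin{cases}0&\text{if $v$ is a leaf and $a$ is dead},\\ \sigma_vu_{v,a}&\text{otherwise},\end{cases}\qquad e_0=e_{{\rm root},1}.$$
For every path $j$, every bundle $\beta$ of that path, and every $(a_v)\in[N]^\beta$, form
$$z=\frac14\bigg[\frac1{\omega(\beta)}\sum_{v\in\beta}\big(e_{v,f_v(a_v)}-e_{v^-,a_v}\big)+\frac{e_0}{P_j}\bigg].\tag{7}$$
The client receiving $\beta$ stores both $(z,+1)$ and $(-z,-1)$. A client with no bundle stores $(e_0,+1)$. Given the vectors $u_{v,a}$, a client's data depend only on the tables of the nodes it holds.

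**Lemma 5 (A dead leaf forces an error).** *If leaf $j$ is dead, no permitted classifier is correct for all of $C_j$.*

*Proof.* For each bundle $\beta$ of path $j$, let $z_\beta$ be (7) with $a_v=a^\star_{v^-}$. The sum along the path telescopes:
$$4\sum_\beta\omega(\beta)z_\beta=(0-e_0)+e_0=0.$$
So no linear function is positive on every $z_\beta$. In (U) there are two bundles, of equal weight, and so $z_\beta=-z_{\beta'}$. The row client and the column client then store the same point with opposite labels. ∎

**Lemma 6 (Margin).** *Let $\mu$ be the largest bundle size. If $D\ge C\mu\rho^2\ln(N\rho)$ for a large enough constant $C$, the data are admissible with probability at least $5/8$.*

*Proof.* Put $\bar w=\sum_v\sigma_v^{-1}u_{v,a^\star_v}$ and $\eta=1/(6P\sqrt\mu)$. Consider the inequalities
$$\big|\langle\bar w,u_{v,a}\rangle-\sigma_v^{-1}\mathbf 1\{a=a_v^\star\}\big|\le\eta,\qquad|\langle u_{v,a},u_{v',a'}\rangle|\le\eta/\sqrt\Lambda,\tag{8}$$
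over all $(v,a)$ and all $(v',a')\ne(v,a)$.

Condition on the tables and on $u_{v,a}$. The two quantities are then Rademacher sums with variances at most $\Lambda/D$ and $1/D$. By Hoeffding's inequality, each bound fails with probability at most $2\exp(-D\eta^2/(2\Lambda))$. The tree has at most $\Lambda$ nodes, so there are at most $(N\Lambda)^2$ bounds. Lemma 3 and (6) give $\Lambda\le\rho^2$ and $\Lambda/\eta^2\le\mu\rho^2/4$. Hence (8) fails with probability at most $1/8$.

Each leaf label is uniform, so some leaf is dead with probability at most $1/4$. Assume from now on that (8) holds and no leaf is dead.

*Inner products.* For all $(v,a)$, the value $\langle\bar w,e_{v,a}\rangle$ is within $\eta\sigma_v$ of $\mathbf 1\{a=a_v^\star\}$. Since $a=a^\star_{v^-}$ implies $f_v(a)=a^\star_v$,
$$\langle\bar w,\ e_{v,f_v(a)}-e_{v^-,a}\rangle\ge-2\eta\sigma_v.$$
By Cauchy–Schwarz, $\sum_{v\in\beta}\sigma_v\le\sqrt\mu\,\omega(\beta)$. Every example (7) therefore satisfies
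$$\langle\bar w,z\rangle\ge\frac14\Big[-2\eta\sqrt\mu+\frac{1-\eta}P\Big]\ge\frac1{8P}.$$

*Norms.* We have $\eta/\sqrt\Lambda\le1/\mu$, because $\mu\le\Lambda$. The nodes of a bundle are distinct, and so are their parents. Thus each of $\sum_{v\in\beta}e_{v,f_v(a_v)}$ and $\sum_{v\in\beta}e_{v^-,a_v}$ has squared norm at most $2\omega(\beta)^2$. It follows that $\|z\|\le(2\sqrt2+1)/4<1$. The example $e_0$ also has norm at most one and inner product at least $1/(8P)$ with $\bar w$.

Finally, $\|\bar w\|^2\le\sum_v\sigma_v^{-1}(\sigma_v^{-1}+\eta)\le2\Lambda$. So $\bar w/\|\bar w\|$ has margin at least $1/(12P\sqrt\Lambda)\ge\gamma$. ∎

### D. Labels are hidden until release

Fix a deterministic protocol, extended arbitrarily to inadmissible data, and fix the vectors $u_{v,a}$. Append to each reply one bit saying whether the downloaded classifier was correct for that client.

Let $\Pi_v$ be the list of replies delivered before round $r(v)$. All these lists are prefixes of one string of length at most $\Gamma=m(b+1)(t_B+dS)$.

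**Lemma 7 (Pointer chasing).** *For every nonroot node $v$, the conditional law of $a_v^\star$ given $\Pi_v$ has expected total variation distance from uniform at most*
$$\varepsilon:=d\sqrt{(\Gamma+d\log_2N)/N}.$$

*Proof.* Let $v_1,v_2,\dots$ be the nonroot nodes on the path to $v$. Put
$$Y_s=(\Pi_{v_s},a^\star_{v_1},\dots,a^\star_{v_{s-1}}),$$
and let $\varepsilon_s$ be the expected distance from uniform of $a^\star_{v_s}$ given $Y_s$. By convexity, conditioning on more information cannot decrease such an expected distance. So it suffices to bound $\varepsilon_s$.

No holder of $v_1$ arrives before $r(v_1)$. Hence $\varepsilon_1=0$.

For $s\ge2$, write $Y=Y_{s-1}$ and $f=f_{v_s}$. Let $F$ consist of the other tables of the same parity as $f$, and let $X$ consist of all tables of the opposite parity. Let $Q$ be the replies delivered by holders of $v_s$ before round $r(v_s)$. We use three facts.

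1. Given $Y$, the pair $(f,F)$ is independent of $X$. Indeed, by (P1), fixing the value of $Y$ imposes a list of conditions, each involving tables of only one parity.
2. $Q$ is a function of $(Y,f,F)$. A holder arriving in a round $t<r(v_s)$ has $t-\tau\le r(v_{s-1})$, so all posts it has seen are determined by $\Pi_{v_{s-1}}$.
3. The label $a^\star_{v_{s-1}}$ is a function of $(Y,X)$, and $Y_s$ is a function of $(Y,Q,F,X)$. For the latter, simulate the server and the non-holders, reading the holders' replies from $Q$.

Let $\delta(Y,Q,F,a)\in[0,1]$ be the distance from uniform of $f(a)$ given $(Y,Q,F)$. By facts 1 and 2, further conditioning on $X$ does not change the law of $f$. Moreover, $a^\star_{v_{s-1}}$ is independent of $(Q,F)$ given $Y$. Together with fact 3, this gives
$$\varepsilon_s\le\mathbb E\,\delta(Y,Q,F,a^\star_{v_{s-1}})\le\varepsilon_{s-1}+\frac1N\sum_{a=1}^N\mathbb E\,\delta(Y,Q,F,a).$$
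By Pinsker's and Jensen's inequalities and the independence of the entries of $f$, the last average is at most
$$\Big(\frac1N\sum_aI\big(f(a);Y,Q,F\big)\Big)^{1/2}\le\Big(\frac{I(f;Y,Q,F)}N\Big)^{1/2}.$$
Since $f$ and $F$ are independent, $I(f;Y,Q,F)$ is at most the entropy of $(Y,Q)$. That entropy is at most $\Gamma+d\log_2N$ bits. Summing over $s$ proves the lemma. ∎

### E. Conclusion of the proof

Choose a multiple $N$ of $4B$ with $N\le(\rho bmS)^{O(1)}$ and $\varepsilon\le1/(32B^2)$.

Let $\mathcal E_j$ be the event that some round of block $j$ is not a mistake round. By Lemma 4 and the appended bits, $\mathcal E_j$ is determined by $\Pi_{\text{leaf }j}$. In each round of block $j$, all of $C_j$ arrive having downloaded the same classifier. By Lemma 5, $\mathcal E_j$ cannot occur if leaf $j$ is dead. Lemma 7 now gives
$$0=\mathbb P(\mathcal E_j,\ \text{leaf }j\text{ dead})\ge\frac{\mathbb P(\mathcal E_j)}{4B}-\varepsilon.$$
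Thus $\sum_j\mathbb P(\mathcal E_j)\le4B^2\varepsilon\le1/8$.

The dimension assumption of Lemma 6 holds, because $\mu\le d=O(\rho)$ in general and $\mu=1$ in (F). In (F), each client has at most $2NBd\le e^H$ examples. Consequently, for every deterministic protocol,
$$\mathbb P\big(\text{the data are admissible and }t_0,t_0+1,\dots,t_B-1\text{ are all mistake rounds}\big)\ge\tfrac12.\tag{9}$$
Averaging over the coins of a randomized protocol, some admissible dataset has $\mathbb P(M\ge BL)\ge1/2$.

It remains to choose the parameters. For $\rho\ge3C_0$, let $B$ be the largest power of four not exceeding
$$\min\{B_m/4,\ (W/S)^{1/\alpha},\ (\rho/(3C_0))^2\}.$$
Let $n$ be the largest even integer satisfying (6). Then $n\ge2$. Since $\kappa+1/2=1/(2-2\alpha)$, we have $n=\Omega((\rho^2/B)^{1-\alpha})$. Therefore
$$BL\ge SBn/2=\Omega\big(SB^\alpha\rho^{2-2\alpha}\big)=\Omega(\Psi).\qquad∎$$

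## VI. Finite-Round Stabilization

Let $T_{\rm stab}$ be the first round from which every posted classifier is correct for all clients. In place of a bounded gap, assume the fresh-participation condition of [3]: in every round, given the history, each client arrives with staleness zero with probability at least $p$. The bound on $\mathbb E[T_{\rm stab}]$ in [3] is $\rho^2/p$ at best.

**Theorem 2 (Stabilization time).** *Under this condition, a protocol with linear classifiers, one vector per reply and no check-ins achieves*
$$\mathbb E[T_{\rm stab}]\le(1+4\rho)(2+\ln m)/p.$$
*Conversely, suppose $\rho\ge C$ and $D\ge C\rho^3\ln(\rho bm)$. There is an arrival process satisfying the condition under which every protocol, with unrestricted classifiers, has $\mathbb E[T_{\rm stab}]\ge c\rho/p$ on some admissible dataset.*

*Proof.* Run the waiting protocol with Rule 1. Given the past, a step lasts more than $s$ rounds with probability at most $me^{-ps}$. Its expected length is therefore at most $1+(1+\ln m)/p$. By (5), there are at most $1+4\rho$ steps.

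For the converse, let all clients arrive fresh with probability $p$, independently in each round, and let nobody arrive otherwise. Fix the arrival times and the protocol's coins. Merging each empty round's post into the next nonempty one gives a deterministic protocol with $S=W=1$.

Apply (9) in setting (U), where now $B=1$ and $L=\Omega(\rho)$. With probability at least $1/2$, the data are admissible and the first $L$ nonempty rounds are mistake rounds. The number of rounds needed to see $L$ nonempty ones has mean $L/p$. Averaging gives an admissible dataset with $\mathbb E[T_{\rm stab}]\ge L/(2p)$. ∎

## VII. Discussion

Equation (4) gives a worst-case design rule for a linear server with at least logarithmically many clients. The server should wait and accelerate if $W<S\rho$, and run the asynchronous perceptron otherwise. Buffering, staleness weighting, cached updates and extra local epochs are all covered by Theorem 1(b), so none of them improves the order. The hard schedule is simple: apart from the full rounds, the clients switch on and off like the digits of a binary counter. A server that combines pairwise models escapes the exponential dependence on $m$, because it needs to certify only pairs of clients.

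The lower bound also applies to smooth convex losses. Let $F_i(v)$ be half the squared distance from $v$ to $\{u:\langle u,z\rangle\ge\gamma\text{ for all }z\in Z_i\}$. These losses are convex and 1-smooth, and they share a zero of norm one. An incorrect $v$ has $F_i(v)\ge\epsilon:=\gamma^2/2$. So under arbitrary participation, $\log_2(1/\epsilon)+O(1)$ clients force $\Omega(S/\epsilon)$ rounds in which an arriving client has loss at least $\epsilon$. This rules out the accelerated order $\epsilon^{-1/2}$ for that count.

Three questions remain open. Without check-ins, a factor $m$ separates the bounds in the middle term. This factor is logarithmic for linear servers but can be polynomial in (U). The lower bounds require high dimension, and we do not determine the law for small $D$. Finally, the upper bounds tolerate bounded uplink errors but do not address the stochastic link noise of [3].

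## VIII. Conclusion

We characterized the worst-case number of mistake rounds for distributed large-margin learning in terms of the margin, the staleness, the participation gap and the number of clients. The $S\rho^2$ bound for the stale IPM perceptron is optimal among all protocols as soon as logarithmically many clients can each be absent for about $S\rho$ rounds. Outside that regime, waiting or group averaging attains the optimal order, up to constants with check-ins and up to a logarithmic factor without them.
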